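# Censored Selection with Linear Quantiles in Every Band: A Classification and the Frank Exception

Claude

*Autonomous unpublished manuscript*

**Abstract**

Copula-based estimators for censored selection run linear quantile regressions of wages on subsamples defined by the rank of hours worked. These regressions are correctly specified when latent quantiles are linear and the copula does not vary with the covariates. This paper studies the converse. We divide the hours rank into at least three adjacent bands and ask when every band, and every union of adjacent bands, has linear quantiles on an open convex window of wages and covariates. We assume only positive continuous conditional densities on the window. There are exactly two possibilities. Either all the regressions trace one coefficient path, so that the dependence seen in these bands is free of the covariates, or the model belongs to an explicit family built on the Frank copula. The second family contains copulas that do vary with the covariates, but all its coefficient paths are straight. The classification fails with two bands, and it fails if only upper subsamples are used. Under further smoothness and curvature conditions, we also obtain a version for control function regressions and a sharp square-root stability bound.

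**Keywords:** censored selection, quantile regression, Frank copula, model specification, web geometry

**JEL Codes:** C14, C21, C34

# 1 Introduction

Wages are recorded only for people who work. When hours are also recorded, the researcher learns each worker's rank $V$ in the conditional distribution of hours, and can compare wage distributions across ranks. Zhang, Chen and Feng (2025), henceforth ZCF, build an estimator on this comparison. Their second step runs a linear quantile regression of wages on each subsample $\{V>v\}$. Their third step recovers the copula parameter from a function $G^*$ that converts quantile levels in one subsample into levels in another.

The second step does not need to know the copula because every subsample regression traces the same coefficient path, at a different speed. This rests on the copula being the same for all covariate values, which ZCF adopt as a simplification. Is it only a simplification? Or does a researcher who specifies linear quantiles within hours groups already assume it?

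In this paper we answer the question for bands $\{v<V\le w\}$. Linearity is required only on an open convex window of wages and covariates, where conditional densities are positive and continuous. The window may exclude both tails, as minimum wages and top-coding often require. Theorem 3.1 shows that, with at least four cut points, all bands are linear if and only if either the regressions share one path or

$$
P(Y_1^*\le y,\ V>v\mid Z=z)=\frac1\theta\log\left(1+\theta\,\frac{N_v(y,z)}{L(y,z)}\right).
$$

Here $Y_1^*$ is the latent wage, $Z$ collects the covariates, $L$ and $N_v$ are affine, and $\theta$ is a single constant, with $\theta=0$ read as a limit. This is the functional form of the Frank copula, the family that ZCF use in their application. It arises although no copula family has been assumed.

The exception is narrow. One curved coefficient path rules it out, and so does one wage density whose reciprocal is not a polynomial of degree at most two. In either case, linearity of the bands implies that $G^*$ is free of the covariates on the window. If the conditional copula is Gaussian or Frank, linearity of the bands forces its parameter to be constant over the window's covariate values, with no such side condition.

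We give two complements. First, we replace bands by the two kinds of regression already in use, on $\{V>v\}$ and on $\{V=v\}$. Under continuity in $v$, linearity of both gives a common path whenever one path of the first kind is curved. Second, for one covariate and under smoothness and curvature conditions, a departure from linearity of size $\epsilon$ permits covariate dependence of order at most $\sqrt\epsilon$. This order is attained.

### 1.1 Literature review

The copula approach to quantile selection is due to Arellano and Bonhomme (2017), who allow the copula to depend on covariates. Chen et al. (2024) and ZCF develop it for censored selection. Fernández-Val et al. (2024) condition on $V$ as a control function. Their quantile regression is linear in the covariates at each $v$ when the regressors are covariates interacted with functions of $v$. These papers derive or specify regressions from a model. We go in the other direction and find all models compatible with the regressions.

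How quantile slopes aggregate over groups is well understood. The pooled slope is a density-weighted mean of group slopes (Cox (2007), Hoderlein and Mammen (2007)). The curvature of the pooled quantile is governed by their conditional variance (Gouriéroux et al. (2000)). Our proofs use both identities.

A related rigidity theorem comes from risk theory. Quantiles of integrable variables add at every level only under comonotonicity (Cheung (2010)), and one-sided integrability suffices (Chen, Lin and Wang (2026), Proposition 1). These results use the tails. Example 1 shows that rigidity can fail on any compact range of levels, even for bounded wages.

The closest mathematical result is in web geometry. Graf and Sauer (1924) showed that three families of lines in the plane whose first integrals sum to zero are dual to a cubic curve. This is a case of the converse of Abel's theorem; see Griffiths (1976) and Pereira and Pirio (2015). Lemma 3.1 is a version of it for coefficient paths that are only continuous. Its proof by power sums follows the classical idea, and the identity behind Theorem 3.3 is the classical Reiss relation with a remainder. The classical theorem concerns two bands and their union, and it leaves curved solutions. We show that a third band removes all curved solutions other than the common path, and we identify what remains. To our knowledge, this classification and its consequences for selection models are new.

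### 1.2 Plan of this paper

Section 2 sets out the model and the two classes of solutions. Section 3 states the main results, and Section 4 gives examples that mark their limits. Section 5 treats parametric copulas and additional controls. Longer proofs are in the Appendix.

### 1.3 Notation

We write $x=(1,z')'$ with $z\in\mathbb R^d$ and $d\ge1$. For $W\subset\mathbb R^{1+d}$, let $W_z=\{y:(y,z)\in W\}$ and $\mathcal Z=\{z:W_z\neq\emptyset\}$. Statements about a function of $y$ at fixed $z$ refer to $W_z$. For $\theta\in\mathbb R$, define

$$
\Lambda_\theta(t)=\frac{\log(1+\theta t)}{\theta},\qquad \Lambda_\theta^{-1}(t)=\frac{e^{\theta t}-1}{\theta},
$$

with $\Lambda_0(t)=\Lambda_0^{-1}(t)=t$.

# 2 The model

### 2.1 Censored selection with an unrestricted copula

Let $X=(1,Z')'$ and

$$
Y_2=\max\{X'\gamma_0(V),0\},\qquad Y_1=1\{Y_2>0\}\,Y_1^*.
$$

The rank $V$ is uniform on $(0,1)$ and independent of $X$, and $x'\gamma_0(v)$ is strictly increasing in $v$. We impose no model on $Y_1^*$. Put

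$$
H_v(y,z)=P(Y_1^*\le y,\ V>v\mid Z=z),
$$

so that $H_1=0$. The function $H_v$ is identified wherever $x'\gamma_0(v)>0$.

For $v<w$, the wage distribution in the *band* $(v,w]$ is $F_{vw}=(H_v-H_w)/(w-v)$. Denote its quantile function by $Q_{vw}(\tau\mid z)$. The second step of ZCF estimates $Q_{v1}$, and their third step fits

$$
G^*(\tau,v,\tilde v\mid z)=F_{\tilde v1}\big(Q_{v1}(\tau\mid z),z\big).
$$

In their model, $G^*$ does not depend on $z$.

**Assumption 1.** *The window $W\subset\mathbb R^{1+d}$ is nonempty, open and convex. The set of cut points $\mathcal V\subset[0,1]$ contains $1$. For each $v\in\mathcal V$, the functions $H_v$ and $h_v=\partial_yH_v$ are continuous on $W$. For $v<w$ in $\mathcal V$, $h_v>h_w$ on $W$.*

The set $\mathcal V$ may be finite or infinite, and all bands have their endpoints in $\mathcal V$. We write $f_{vw}=f_{wv}=|h_v-h_w|$.

Let $K$ be continuous on $W$, with $\partial_yK$ continuous and positive. We say that $K$ has *linear quantiles* if each nonempty level set of $K$ is the intersection of $W$ with a hyperplane $y=x'b$. Its *slope field* $s(y,z)\in\mathbb R^d$ is the coefficient of $z$ in the hyperplane through $(y,z)$.

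A band is *linear* if $F_{vw}$ has linear quantiles. This is the usual specification $Q_{vw}(\tau\mid z)=x'b_{vw}(\tau)$, imposed only inside $W$. We call $\tau\mapsto b_{vw}(\tau)$ the *coefficient path*, and write $s_{vw}=s_{wv}$ for the slope field.

### 2.2 Two classes of models

**(C) Common path.** *All bands are linear and have the same slope field on $W$.*

Under (C), all the $F_{vw}$ have the same level sets, so each is a fixed increasing function of any other. Hence $G^*$ is free of $z$ on the window, and

$$
b_{v1}(\tau)=b_{\tilde v1}\big(G^*(\tau,v,\tilde v)\big). \tag{2.1}
$$

Conversely, linear bands and a $G^*$ free of $z$ give (C).

If $0\in\mathcal V$, then (C) makes $H_v$ a fixed function of the latent distribution $H_0$. The conditional copula itself is then free of $z$ on the window, at the cut points. If censoring keeps $\mathcal V$ away from zero, (C) makes no statement about the lower ranks. The ZCF model has $Y_1^*=X'\beta_0(U)$ with $(U,V)$ independent of $X$, and it satisfies (C).

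**(F) Frank type.** *There are a constant $\theta\in\mathbb R$ and affine functions $L$ and $N_v$ of $(y,z)$, with $L>0$ and $L_v:=L+\theta N_v>0$ on $W$, such that*

$$
H_v=\Lambda_\theta(N_v/L)\quad\text{on }W,\qquad v\in\mathcal V. \tag{2.2}
$$

The name comes from the copula of Frank (1979). In its standard parametrization,

$$
P(U\le u,\ V>v)=\Lambda_\theta\left(\frac{\Lambda_\theta^{-1}(u)\,\Lambda_\theta^{-1}(1-v)}{\Lambda_\theta^{-1}(1)}\right), \tag{2.3}
$$

and $\theta=0$ is independence. Class (F) keeps the link and its single parameter, but lets the covariates enter $N_v$ differently for each $v$. The classes (C) and (F) overlap.

Under Assumption 1 and (F), every band is linear. Indeed, the level set $\{F_{vw}=\tau\}$ is given by

$$
L_v=e^{\theta(w-v)\tau}L_w\quad(\theta\ne0),\qquad N_v-N_w=(w-v)\tau L\quad(\theta=0). \tag{2.4}
$$

These are hyperplanes, and they are not vertical because $f_{vw}>0$. Differentiating (2.2) in $y$ also gives

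$$
f_{vw}=\frac{c_{vw}(z)}{L_vL_w}, \tag{2.5}
$$

where $c_{vw}(z)$ does not depend on $y$.

# 3 Main Results

We begin with two adjacent bands and their union.

**Lemma 3.1** (Three regressions). *Let Assumption 1 hold. Let $i,j,k\in\mathcal V$ be distinct, in any order, and suppose that the three bands they determine are linear.*

*(a) Either $s_{ij}=s_{jk}=s_{ik}$ on $W$, in which case we call the triple aligned, or the three slopes are pairwise distinct at every point of $W$.*

*(b) We have $(h_i-h_j)s_{ij}+(h_j-h_k)s_{jk}+(h_k-h_i)s_{ik}=0$. At each fixed $z$, there is a vector $c_{ijk}$, constant in $y$, such that*

$$
s_{ij}-s_{ik}=c_{ijk}\sqrt{\frac{f_{jk}}{f_{ij}f_{ik}}}. \tag{3.1}
$$

*(c) Fix $z$ and $e\in\mathbb R^d$ with $e'c_{ijk}\neq0$. Every homogeneous symmetric polynomial of degree $n$ in $(e's_{ij},e's_{jk},e's_{ik})$ is a polynomial in $y$ of degree at most $n$.*

*Proof.* See Section B.3. □

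Part (c) places the three projected paths on a cubic curve, as in the Graf–Sauer theorem. With one more cut point the answer becomes explicit.

**Theorem 3.1** (Classification). *Let Assumption 1 hold, and let $\mathcal V$ have at least four elements. Then every band is linear on $W$ if and only if (C) or (F) holds.*

*Proof.* See Section A.1. □

Four cut points give three adjacent bands and six regressions. The theorem needs no moments and no differentiability of the paths. The alternative holds on the whole window: a model cannot switch between the classes, or change $\theta$, from one region or band to another.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, suppose that every band is linear. Each of the following implies (C).*

*(i) Some coefficient path is not contained in a straight line.*

*(ii) For some band and some $z\in\mathcal Z$, the function $1/f_{vw}(\cdot,z)$ is not a polynomial of degree at most two.*

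*(iii) $W_z=\mathbb R$ for some $z$.*

*Proof.* Suppose that (F) holds. The hyperplanes (2.4) belong to a pencil, so their coefficient vectors lie on a line. This excludes (i), and (2.5) excludes (ii). Under (iii), the positive affine functions $L_v(\cdot,z)$ are constant. Then $f_{vw}(\cdot,z)$ is a positive constant on $\mathbb R$, which is not integrable. □

Condition (ii) covers location models, whose paths are straight. For example, it holds if one band has a normal or logistic density.

The next result uses only the upper subsamples of ZCF and the control function regressions.

**Assumption 2.** *$\mathcal V=(\underline v,1]$. The function $P_v(y,z)=P(Y_1^*\le y\mid V=v,Z=z)$ and its derivative $p_v=\partial_yP_v>0$ are jointly continuous on $(\underline v,1)\times W$.*

**Theorem 3.2** (Control functions). *Let Assumptions 1 and 2 hold, and let $H_v$ and $P_v$ have linear quantiles on $W$ for every $v\in(\underline v,1)$. Suppose that at some $z_0\in\mathcal Z$ one of the following holds:*

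*(i) $s_{v1}(\cdot,z_0)$ fails to be affine for at least one $v$;*

*(ii) $p_v(\cdot,z_0)^{-1/2}$ fails to be affine for every $v$.*

*Then (C) holds.*

*Proof.* See Section A.2. □

We now drop exact linearity. Let $d=1$ and fix $i<j<k$ in $\mathcal V$. For each of the three bands $I$, put

$$
s_I=-\frac{\partial_zF_I}{\partial_yF_I},\qquad \kappa_I=\partial_zs_I+s_I\,\partial_ys_I .
$$

These equal $\partial_zQ_I$ and $\partial_z^2Q_I$ at $\tau=F_I(y,z)$, so $\kappa_I$ measures nonlinearity. When $k=1$, the chain rule gives

$$
\partial_zG^*(\tau,i,j\mid z)=(s_{i1}-s_{j1})\,\partial_yF_{j1}.
$$

Differences between slopes therefore measure covariate dependence. The largest difference is $|s_{ij}-s_{jk}|$, because $s_{ik}$ is a weighted mean of the other two slopes.

**Theorem 3.3** (Stability). *Let $d=1$. Suppose that $H_i,H_j,H_k$ are $C^3$ on $W$, with derivatives of orders one to three bounded by $B$, and that $f_{ij},f_{jk}\ge1/B$. Put $S=s_{ij}+s_{jk}+s_{ik}$ and $\epsilon=\max_I\sup_W(|\kappa_I|+\|\nabla\kappa_I\|)$. Then*

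$$
(s_{ij}-s_{jk})^2\,|\partial_y^2S|\le C_B\,\epsilon\quad\text{on }W,
$$

*where $C_B$ depends only on $B$.*

*Proof.* Each band satisfies $\partial_zf+\partial_y(fs)=0$. Hence, for $n\ge1$,

$$
\partial_z(fs^n)+\partial_y(fs^{n+1})=nfs^{n-1}\kappa .
$$

Let $\sum^{\pm}$ add the terms for $ij$ and $jk$ and subtract the term for $ik$. Put $m_n=\sum^\pm fs^n$, $A_1=\sum^\pm f\kappa$ and $A_2=2\sum^\pm fs\kappa$. Additivity of the bands gives $m_0=m_1=0$. By algebra, $m_2=f_{ij}f_{jk}(s_{ij}-s_{jk})^2/f_{ik}$ and $m_3=m_2S$.

The cases $n=1,2$ give $\partial_ym_2=A_1$ and $\partial_zm_2+\partial_ym_3=A_2$. Differentiating the second equation in $y$ yields

$$
m_2\,\partial_y^2S=\partial_yA_2-\partial_zA_1-2A_1\partial_yS-S\,\partial_yA_1 .
$$

The right side is bounded by $\epsilon$ times a constant depending on $B$. Finally, $f_{ij}f_{jk}/f_{ik}\ge1/(2B)$. □

# 4 Examples

Throughout this section $d=1$ and $|z|<1$.

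**Example 1 (The Frank exception occurs).** Fix $\theta\in\mathbb R$ and $\eta\in(0,1/2)$. Let $\chi$ be smooth, with $\chi(0)=\chi(1)=0$ and $\chi=1$ on $[\eta,1-\eta]$. For $y,v\in[0,1]$, set

$$
H_v(y,z)=\Lambda_\theta\big(y\,\Lambda_\theta^{-1}(1-v)+\delta\,v(1-v)\chi(y)\,z\big).
$$

At $\delta=0$ this is (2.3) after a smooth change of margin, and the density $-\partial_v\partial_yH_v$ is positive on the closed square. For small $\delta\ne0$ the density stays positive and the boundary values are unchanged. We therefore have a valid model with $V$ uniform.

On $W=(\eta,1-\eta)\times(-1,1)$ the model is of type (F), so every band is linear. Taking $\eta$ and then $\delta$ small, linearity holds at all levels in any given compact subset of $(0,1)$. The latent wage is independent of $Z$. Yet the subsample $\{V>v\}$ has slope $-\delta v(1-v)/\Lambda_\theta^{-1}(1-v)$, which varies with $v$. Thus (C) fails.

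**Example 2 (Upper subsamples are not enough).** For $|t|<1$, let $T(\cdot,t)$ be the inverse of $\tau\mapsto\tau+t\tau(1-\tau)$ on $[0,1]$. Put $H_v(y,z)=(1-v)T(y,\delta vz)$. The joint density is $1+O(\delta)$, so this is a valid model for small $\delta$. We have

$$
Q_{v1}(\tau\mid z)=\tau+\delta v\,\tau(1-\tau)\,z .
$$

Every second-step regression of ZCF is linear at every level. For $\delta\neq0$ the paths differ across $v$ and are curved for $v>0$, so neither (C) nor (F) holds.

**Example 3 (Two bands are not enough).** Let $\Theta$ be uniform on $(-\pi/2,\pi/2)$ and independent of $(V,Z)$. Put

$$
Y_1^*=\tan\Theta+\operatorname{sign}(V-\tfrac12)\,Z\sec\Theta .
$$

This is increasing in $\Theta$, so the bands $(0,\frac12]$ and $(\frac12,1]$ are linear. With $\phi=\arctan y$, their distribution functions are

$$
\frac12+\frac{\phi\pm\arcsin(z\cos\phi)}{\pi}.
$$

The average is the standard Cauchy distribution for every $z$, so the pooled band is linear too. The paths of the two halves are the two branches of a hyperbola. Hence neither (C) nor (F) holds, and Theorem 3.1 needs four cut points.

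**Example 4 (The square root is sharp).** Let $T$ be uniform on $(0,1)$ and independent of $(V,Z)$, and take $|Z|<1/4$. Put

$$
Y_1^*=T+Z\{T^2+\delta\operatorname{sign}(V-\tfrac12)\},
$$

with cut points $0,\frac12,1$ and $W=(0.4,0.6)\times(-\frac14,\frac14)$. Let $F$ be the distribution function at $\delta=0$. The two halves have distributions $F(y\pm\delta z,z)$ and are exactly linear. Their average is $F+O(\delta^2)$ in $C^3(W)$, so $\epsilon=O(\delta^2)$. At $z=0$ their slopes differ by $2|\delta|$, and $\partial_y^2S=6$. The order $\sqrt\epsilon$ in Theorem 3.3 cannot be improved.

# 5 An application: Covariate-Dependent Copula Parameters

### 5.1 Gaussian and Frank copulas

A natural extension of the ZCF model replaces the copula parameter by a function $\rho(z)$. For the two families they consider, a nonconstant function is incompatible with linear bands.

**Theorem 5.1.** *Under the conditions of Theorem 3.1, suppose that every band is linear. Suppose also that the copula of $(Y_1^*,V)$ given $Z=z$ is Frank with parameter $\rho(z)\in\mathbb R$ for all $z\in\mathcal Z$, or is Gaussian with parameter $\rho(z)\in(-1,1)$ for all $z\in\mathcal Z$. Then $\rho$ is constant on $\mathcal Z$.*

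*Proof.* See Section A.3. □

The function $\rho$ need not be continuous, and latent quantiles are not assumed linear.

### 5.2 Many controls

The results above require covariates that vary over an open set, whereas most controls in wage regressions are discrete. One freely varying regressor can be enough.

**Corollary 5.1.** *Let $Z$ be scalar and let $A$ be any vector of further controls. Suppose that, given each value $a$ of $A$, the hypotheses of Corollary 3.1 or Theorem 3.2 hold on some window, with the same $\mathcal V$. Suppose that the coefficient of $z$ in $Q_{v1}(\tau\mid z,a)$ is a function $c_v(\tau)$ that does not depend on $a$. If $c_{\tilde v}$ is injective, then on these windows $G^*(\tau,v,\tilde v\mid z,a)$ depends on neither $z$ nor $a$.*

*Proof.* Property (C) holds given $a$. The slope coordinate of (2.1) gives $G^*=c_{\tilde v}^{-1}(c_v(\tau))$. □

A regression that is linear in $(Z,A)$, as in ZCF, has a coefficient $c_v$ free of $a$. The corollary does not apply if every continuous variable also enters through powers of itself, since no regressor then varies freely.

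# Conclusions

With positive continuous densities on an open convex window and at least three adjacent bands, linear quantiles in all bands leave two possibilities. One is the common path that underlies the ZCF estimator. The other is a Frank-type family with straight paths and reciprocal-quadratic densities. Outside that family, linearity of the bands already implies that the dependence seen in them is free of the covariates. All of these results concern population distributions, and we have not studied estimation or testing.

# References

Arellano, M. and S. Bonhomme (2017). Quantile selection models with an application to understanding changes in wage inequality. *Econometrica 85*(1), 1–28.

Chen, S., N. Liu, H. Zhang, and Y. Zhou (2024). Estimation of wage inequality in the UK by quantile regression with censored selection. *Journal of Econometrics*, 105733.

Chen, Y., L. Lin, and R. Wang (2026). Universal Value-at-Risk superadditivity. arXiv:2606.22884.

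Cheung, K. C. (2010). Characterizing a comonotonic random vector by the distribution of the sum of its components. *Insurance: Mathematics and Economics 47*(2), 130–136.

Cox, D. R. (2007). On a generalization of a result of W. G. Cochran. *Biometrika 94*(3), 755–759.

Fernández-Val, I., A. van Vuuren, and F. Vella (2024). Nonseparable sample selection models with censored selection rules. *Journal of Econometrics 240*(2), 105088.

Frank, M. J. (1979). On the simultaneous associativity of $F(x,y)$ and $x+y-F(x,y)$. *Aequationes Mathematicae 19*, 194–226.

Gouriéroux, C., J.-P. Laurent, and O. Scaillet (2000). Sensitivity analysis of Values at Risk. *Journal of Empirical Finance 7*, 225–245.

Graf, H. and R. Sauer (1924). Über dreifache Geradensysteme in der Ebene, welche Dreiecksnetze bilden. *Sitzungsberichte der Bayerischen Akademie der Wissenschaften, Math.-Naturw. Abteilung*, 119–156.

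Griffiths, P. A. (1976). Variations on a theorem of Abel. *Inventiones Mathematicae 35*, 321–390.

Hoderlein, S. and E. Mammen (2007). Identification of marginal effects in nonseparable models without monotonicity. *Econometrica 75*(5), 1513–1518.

Pereira, J. V. and L. Pirio (2015). *An Invitation to Web Geometry*. Springer.

Zhang, K., S. Chen, and J. Feng (2025). Quantile regression with censored selection and many controls. Working paper, November 18.

# Appendix A Proofs of Theorems

We use two lemmas, which are proved in Appendix B.

**Lemma A.1.** *Let $\nu$ be a finite signed Borel measure on a compact metric space $\mathcal A$. For $a\in\mathcal A$, let $K_a$ have linear quantiles on $W$, with $K_a$ and $\partial_yK_a>0$ jointly continuous in $(a,y,z)$. Then the slope fields $s_a$ are jointly continuous. If $\int K_a\,\nu(da)=0$ on $W$, then for fixed $z\in\mathcal Z$ and $e\in\mathbb R^d$, the function*

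$$
m_n(y)=\int (e's_a)^n\,\partial_yK_a\,\nu(da)
$$

*vanishes for $n=0,1$ and is a polynomial of degree at most $n-2$ for $n\ge2$.*

**Lemma A.2.** *Let two functions have linear quantiles on $W$. Suppose that whenever their slope fields agree at a point $(y,z)$, they agree on all of $W_z\times\{z\}$. Then the fields agree everywhere on $W$ or nowhere.*

## A.1 Proof of Theorem 3.1

Sufficiency was shown in Section 2.2. Suppose that all bands are linear. If every triple is aligned, then bands with a common endpoint have the same slope field, and (C) follows. Otherwise, fix a triple $\mathcal T$ that is not aligned. We prove (F).

Take any point of $W$ and translate it to the origin. In Steps 1–3 we set $z=0$ and work on the interval $J=W_0$. The numbers $\xi_v=h_v(0)$ are distinct, and $\xi_1=0$.

**Step 1: Cross-ratios of densities are constant.** Consider four cut points that include $\mathcal T$. At most one of their four triples is aligned. Indeed, if $\{i,j,k\}$ and $\{i,j,l\}$ were both aligned, then $s_{ik}=s_{il}$ and $s_{jk}=s_{jl}$. By Lemma 3.1(a), all four triples would be aligned.

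Now label the four points $i<j<k<l$. Insert (3.1) into

$$
(s_{ij}-s_{ik})+(s_{ik}-s_{il})=s_{ij}-s_{il}
$$

and multiply by $\sqrt{f_{ij}f_{ik}f_{il}}$. This gives

$$
c_{ijk}\sqrt{f_{jk}f_{il}}+c_{ikl}\sqrt{f_{kl}f_{ij}}=c_{ijl}\sqrt{f_{jl}f_{ik}} .
$$

Additivity of the densities gives $f_{jk}f_{il}+f_{kl}f_{ij}=f_{jl}f_{ik}$. Define $\omega(y)\in(0,\pi/2)$ by $\cos^2\omega=f_{jk}f_{il}/(f_{jl}f_{ik})$. Then

$$
c_{ijk}\cos\omega+c_{ikl}\sin\omega=c_{ijl}.
$$

The vectors $c_{ijk}$ and $c_{ikl}$ are not both zero, so this equation has at most two solutions. Since $\omega$ is continuous, it is constant. As $\cos^2\omega$ is a cross-ratio of $h_i,h_j,h_k,h_l$, that cross-ratio does not depend on $y$.

**Step 2: Factorization.** Let $M_y$ be the real Möbius map that sends $\xi_v$ to $h_v(y)$ for the three points $v\in\mathcal T$. By Step 1, $M_y(\xi_v)=h_v(y)$ for every $v\in\mathcal V$.

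The map $M_y$ is continuous in $y$, and $M_0$ is the identity. We can therefore represent it by a continuous path of matrices of determinant one that equals the identity matrix at $y=0$. Write the denominator of $M_y(\xi)$ as $\alpha(y)+\varphi(y)\xi$, so that $\alpha(0)=1$ and $\varphi(0)=0$. Put $q_v=\alpha+\varphi\xi_v$.

Because $h_v$ is finite, $q_v$ never vanishes. Since $q_v(0)=1$, it is positive. The determinant condition gives

$$
h_i-h_j=\frac{\xi_i-\xi_j}{q_iq_j}. \tag{A.1}
$$

Substituting into (3.1), we obtain, for all distinct $i,j,k\in\mathcal V$,

$$
s_{ij}(y)-s_{ik}(y)=q_i(y)\,\{s_{ij}(0)-s_{ik}(0)\}. \tag{A.2}
$$

**Step 3: All factors and slopes are affine.** Take four cut points that include $\mathcal T$. By Step 1, we can label them $o,i,j,k$, not necessarily in increasing order, so that none of the three triples containing $o$ is aligned. Choose $e$ such that $e'c_{oij}$, $e'c_{oik}$ and $e'c_{ojk}$ are nonzero. Such vectors form a dense open set.

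Write $t_{vw}=e's_{vw}$ and $q=q_o$. For $v\in\{i,j,k\}$, define

$$
\zeta_v=\frac1{\xi_v-\xi_o},\qquad g_v=\zeta_vq_v=\varphi+\zeta_vq .
$$

The numbers $\zeta_v$ are distinct and nonzero. The first identity in Lemma 3.1(b), at $y=0$, shows that

$$
(\xi_i-\xi_o)\{t_{oi}(0)-t_{ij}(0)\}=(\xi_j-\xi_o)\{t_{oj}(0)-t_{ij}(0)\}=:\lambda_{ij}.
$$

Our choice of $e$ makes $\lambda_{ij}\ne0$. By (A.2),

$$
t_{oi}=t_{ij}+\lambda_{ij}g_i,\qquad t_{oj}=t_{ij}+\lambda_{ij}g_j. \tag{A.3}
$$

Apply Lemma 3.1(c) to the triple $\{o,i,j\}$ and to the symmetric polynomials

$$
\sum_{a<b}(t_a-t_b)^2\qquad\text{and}\qquad\prod_{a=1}^3(3t_a-t_1-t_2-t_3).
$$

By (A.3), the functions

$$
E_{ij}=g_i^2-g_ig_j+g_j^2,\qquad R_{ij}=(g_i+g_j)(2g_i-g_j)(2g_j-g_i)
$$

are polynomials in $y$, and $E_{ij}$ has degree at most two. The same holds for the pairs $ik$ and $jk$. Direct calculation gives

$$
E_{ij}=\varphi^2+(\zeta_i+\zeta_j)\varphi q+(\zeta_i^2-\zeta_i\zeta_j+\zeta_j^2)q^2,
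$$

and hence

$$
\frac{E_{ij}-E_{ik}}{\zeta_j-\zeta_k}=\varphi q+(\zeta_j+\zeta_k-\zeta_i)q^2 .
$$

Interchange $i$ and $j$ in the last identity and subtract. This shows that $q^2$ is a polynomial of degree at most two. The two displays then show the same for $\varphi q$ and $\varphi^2$.

We claim that $q$ is affine. Suppose not. Then the polynomial $q^2$ is nonconstant and has only simple complex roots. From $(\varphi q)^2=q^2\varphi^2$ it follows that $q^2$ divides $\varphi q$, say $\varphi q=q^2r$. Then $\varphi^2=q^2r^2$ has degree at most two, so $r$ is constant. Since $\varphi(0)=0$ and $q(0)=1$, we get $\varphi\equiv0$. Therefore

$$
R_{ij}=(\zeta_i+\zeta_j)(2\zeta_i-\zeta_j)(2\zeta_j-\zeta_i)\,q^3 .
$$

The function $q^3$ is not a polynomial, because $(q^2)^3$ has roots of odd multiplicity. Hence $\zeta_j/\zeta_i\in\{-1,2,\frac12\}$, and likewise for $\zeta_k/\zeta_i$ and $\zeta_k/\zeta_j$. But the quotient of two distinct members of this set lies in $\{-2,-\frac12,4,\frac14\}$. This contradiction proves the claim.

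Now $\varphi=(\varphi q)/q$ is a rational function whose square is a polynomial of degree at most two. So $\varphi$ is affine, and hence so are $\alpha$ and every $q_v$.

By Lemma 3.1(c) and (A.3), the sum $3t_{ij}+\lambda_{ij}(g_i+g_j)$ is affine. Thus $e's_{ij}$ is affine for a dense open set of $e$, and $s_{ij}$ is affine. By (A.2), every $s_{vw}$ is affine on $J$.

**Step 4: Reconstruction near the origin.** Write $\alpha(y)=1+ay$ and $\varphi(y)=\theta y$. Since $q_1=\alpha$, equation (A.2) shows that $s_{v1}(y)-\alpha(y)s_{v1}(0)$ is the same for all $v<1$. It is affine and vanishes at zero, so it equals $\sigma y$ for some $\sigma\in\mathbb R^d$. For $v<1$, define

$$
L(y,z)=1+ay+z'\sigma,\qquad n_v(y,z)=\xi_v\{y-z's_{v1}(0)\}.
$$

By (A.1), $h_v=\xi_v/\{\alpha(\alpha+\theta\xi_vy)\}$. Integration gives

$$
H_v(y_1,0)=H_v(0,0)+\Lambda_\theta\big(\xi_vy_1/\alpha(y_1)\big),\qquad y_1\in J.
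$$

The level set of $H_v$ through $(y_1,0)$ is $y=y_1+z'\{\alpha(y_1)s_{v1}(0)+\sigma y_1\}$. On it,

$$
n_v=\xi_vy_1\big[1+z'\{as_{v1}(0)+\sigma\}\big],\qquad L=\alpha(y_1)\big[1+z'\{as_{v1}(0)+\sigma\}\big].
$$

These level sets cover a neighborhood of the origin. There we have $H_v=H_v(0,0)+\Lambda_\theta(n_v/L)$. Equivalently,

$$
L\,\Lambda_\theta^{-1}(H_v)=N_v,\qquad N_v:=\Lambda_\theta^{-1}\big(H_v(0,0)\big)L+e^{\theta H_v(0,0)}n_v. \tag{A.4}
$$

Neither $\theta$ nor $L$ depends on $v$. We set $N_1=0$.

**Step 5: Extension to the window.** The base point was arbitrary, so Step 4 shows that every $H_v$ is real analytic on $W$. Since $W$ is connected, the identity (A.4) obtained at one base point holds throughout $W$.

Suppose that $L$ vanished somewhere in $W$. Then $N_v$ would vanish on an open piece of the hyperplane $\{L=0\}$, and so would be a constant multiple of $L$. For $v<1$ this would make $H_v$ constant near the origin, contrary to Assumption 1. Hence $L>0$ on $W$, and $L+\theta N_v=Le^{\theta H_v}>0$. This is (F). □

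## A.2 Proof of Theorem 3.2

Let $\tilde s_v$ be the slope field of $P_v$. Fix $z$ and $e$, and put $t_v=e's_{v1}$ and $r_v=e'\tilde s_v$. For $\underline v<v<w<1$, apply Lemma A.1 to $H_w-H_v+\int_v^wP_a\,da=0$. The function

$$
h_wt_w^n-h_vt_v^n+\int_v^wp_ar_a^n\,da
$$

vanishes for $n=0,1$, and otherwise is a polynomial in $y$ of degree at most $n-2$. The first two cases give

$$
\partial_vh_v=-p_v,\qquad \partial_vt_v=-p_v(r_v-t_v)/h_v. \tag{A.5}
$$

For $n\ge2$, divide by $w-v$ and let $w\downarrow v$. A pointwise limit of polynomials of degree at most $n-2$ is again such a polynomial. Dropping the subscript $v$, we find that

$$
\tilde m_n=p\,\{r^n-t^n-nt^{n-1}(r-t)\}
$$

is a polynomial in $y$ of degree at most $n-2$. In particular, $\tilde m_2=p(r-t)^2$ is constant in $y$. By Lemma A.2, the fields $\tilde s_v$ and $s_{v1}$ agree everywhere on $W$ or nowhere.

Suppose that they agree nowhere, and set $z=z_0$. Then $\tilde m_2>0$ for every $e$ outside a hyperplane. The ratio $\tilde m_{n+2}/\tilde m_2$ is the complete homogeneous symmetric polynomial of degree $n$ in $(r,t,t)$. These polynomials generate all symmetric polynomials. Using the sum and the two polynomials from Step 3 of Section A.1, we find that $r+2t$, $(r-t)^2$ and $(r-t)^3$ are polynomials of degrees at most one, two and three.

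Thus $r-t$ is rational, and its square is a polynomial of degree at most two. It follows that $r-t$ is affine, and so is $t$. Since $r-t$ has no zero, $p^{-1/2}=|r-t|/\sqrt{\tilde m_2}$ is affine too. We have shown:

$$
\text{if } s_{v1}(\cdot,z_0)\text{ or }p_v(\cdot,z_0)^{-1/2}\text{ is not affine, then }\tilde s_v=s_{v1}\text{ on }W. \tag{A.6}
$$

Under (ii), (A.6) applies to every $v$. Under (i), choose $v_0$ such that $s_{v_01}(\cdot,z_0)$ is not affine, and consider

$$
\{v\in(\underline v,1):\ s_{v1}(\cdot,z_0)=s_{v_01}(\cdot,z_0)\}.
$$

This set is relatively closed, by continuity in $v$. It is also open. Failure to be affine is witnessed by three values of $y$, so it persists for nearby $v$, and there (A.5) and (A.6) give $\partial_vs_{v1}=0$. The set is therefore all of $(\underline v,1)$, and (A.6) again applies to every $v$.

In both cases (A.5) gives $\partial_vs_{v1}=0$ on $W$. All the $H_v$ with $v<1$ then have the same level sets. Their differences are constant on these sets and strictly increasing in $y$, so they have the same level sets as well. This is (C). □

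## A.3 Proof of Theorem 5.1

Fix $i<j<1$ in $\mathcal V$. For the copula with parameter $\rho$, define $\Gamma_\rho$ on $(0,1-i)$ by

$$
P_\rho(U\le u,V>j)=\Gamma_\rho\big(P_\rho(U\le u,V>i)\big).
$$

In both families $\Gamma_\rho$ is real analytic, and its derivative at the point corresponding to $u$ is $P_\rho(V>j\mid U=u,V>i)\in(0,1)$. On $W$ we have $H_j=\Gamma_{\rho(z)}(H_i)$.

Under (F), equation (2.5) and $L_1=L$ give

$$
\operatorname{logit}\frac{h_j}{h_i}=\log\frac{f_{j1}}{f_{ij}}=\log\frac{L_i}{L}+c(z)=\theta H_i+c(z). \tag{A.7}
$$

**The function $\Gamma_\rho$ determines $\rho$.** For the Frank family, apply (A.7) to (2.3) with $y=\Lambda_\rho^{-1}(u)$. This shows that $\operatorname{logit}\Gamma_\rho'$ is affine with slope $\rho$.

For the Gaussian family, draw $(U_1,V_1)$ and $(U_2,V_2)$ independently from the bands $(i,j]$ and $(j,1]$. After a common increasing transformation, the distribution functions of $U_1$ and $U_2$ are proportional to $t-\Gamma_\rho(t)$ and $\Gamma_\rho(t)$. Hence $\Gamma_\rho$ determines

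$$
P(U_1<U_2)=E\,\Phi\left(\frac{\rho\,\{\Phi^{-1}(V_2)-\Phi^{-1}(V_1)\}}{\sqrt{2-2\rho^2}}\right),
$$

where $\Phi$ is the standard normal distribution function. This is strictly increasing in $\rho$, because $V_2>V_1$.

By Theorem 3.1, there are two cases.

**Case (C).** Here $H_j$ is one fixed function of $H_i$ on $W$. For $z$ near a given $z_0\in\mathcal Z$, the ranges of $H_i(\cdot,z)$ and $H_i(\cdot,z_0)$ share an interval. The functions $\Gamma_{\rho(z)}$ and $\Gamma_{\rho(z_0)}$ agree on that interval, and hence everywhere by analyticity. So $\rho$ is locally constant on the connected set $\mathcal Z$.

**Case (F).** By (A.7) and analyticity, $\operatorname{logit}\Gamma'_{\rho(z)}$ is affine with slope $\theta$ on all of $(0,1-i)$. In the Frank family this gives $\rho(z)=\theta$. In the Gaussian family with $\rho\ne0$, the probability $P_\rho(V>j\mid U=u,V>i)$ tends to one in one tail of $u$, so its logit is unbounded. Hence $\rho(z)=0$ for every $z\in\mathcal Z$. □

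# Appendix B Proofs of Lemmas

## B.1 Proof of Lemma A.1

By continuity and strict monotonicity, the solution $y$ of $K_a(y,z)=t$ is locally a continuous function of $(a,t,z)$. The slope of a level hyperplane is a linear function of this solution at $d+1$ nearby, affinely independent values of $z$. Hence $s_a$ is jointly continuous.

Differentiating $\int K_a\,\nu(da)=0$ in $y$ gives $m_0=0$. Translate so that $z=0$, and put $t_a(y)=e's_a(y,0)$. Take $\psi\in C_c^\infty(W_0)$ and an interval $[c_1,c_2]\subset W_0$ whose interior contains the support of $\psi$. Let $\Psi(y)=\int_y^\infty\psi$.

For small $|\lambda|$, uniformly in $a\in\mathcal A$ and $y\in[c_1,c_2]$, the point $(y+\lambda t_a(y),\lambda e)$ lies in $W$, and

$$
K_a\big(y+\lambda t_a(y),\lambda e\big)=K_a(y,0).
$$

Thus $y\mapsto y+\lambda t_a(y)$ is continuous and strictly increasing, and it carries the measure $dK_a(\cdot,0)$ to $dK_a(\cdot,\lambda e)$. For small $|\lambda|$, the image of $(c_1,c_2)$ contains the support of $\psi$. Integration by parts followed by this change of variables gives

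$$
\int\psi(y)K_a(y,\lambda e)\,dy=\Psi(c_1)K_a(c_1,0)+\int_{c_1}^{c_2}\Psi\big(y+\lambda t_a(y)\big)\,\partial_yK_a(y,0)\,dy .
$$

Integrate with respect to $\nu$. The left side and the first term on the right vanish, so the integral of the last term is zero for all small $|\lambda|$. Differentiating it $n\ge1$ times at $\lambda=0$ gives

$$
\int\psi^{(n-1)}(y)\,m_n(y)\,dy=0 .
$$

So the distributional derivative of order $n-1$ of the continuous function $m_n$ is zero on the interval $W_0$. This proves the claim. □

## B.2 Proof of Lemma A.2

The set where the two fields agree is closed in $W$. If it contains a point, the two level hyperplanes through that point coincide. Both fields are constant on this hyperplane, so the set contains its intersection with $W$. By hypothesis, the set also contains the vertical section of $W$ through each point of that intersection. These sections cover a neighborhood of the original point. The set is therefore open, and $W$ is connected. □

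## B.3 Proof of Lemma 3.1

Relabel so that $i<j<k$, and apply Lemma A.1 to

$$
(H_i-H_j)+(H_j-H_k)-(H_i-H_k)=0 .
$$

With $(t_1,t_2,t_3)=(e's_{ij},e's_{jk},e's_{ik})$, we have $m_n=f_{ij}t_1^n+f_{jk}t_2^n-f_{ik}t_3^n$. The equation $m_1=0$, for all $e$, is the first identity in (b). That identity is unaffected by permuting the labels.

Together with $m_0=0$, it gives $m_2=(e'\mu)^2$, where

$$
\mu=(s_{ij}-s_{jk})\sqrt{f_{ij}f_{jk}/f_{ik}} .
$$

Each coordinate of $\mu$ is continuous in $y$ and has a constant square. So $\mu$ is constant in $y$. Using $m_1=0$ again,

$$
s_{ij}-s_{jk}=\mu\sqrt{\frac{f_{ik}}{f_{ij}f_{jk}}},\qquad
s_{ij}-s_{ik}=\mu\sqrt{\frac{f_{jk}}{f_{ij}f_{ik}}},\qquad
s_{ik}-s_{jk}=\mu\sqrt{\frac{f_{ij}}{f_{ik}f_{jk}}} .
$$

This proves (3.1) for every ordering, with $c_{ijk}=\pm\mu$. It also shows that, on each vertical section, the slopes either all coincide or are pairwise distinct throughout. Lemma A.2 then gives (a).

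For (c), note that for small $|\lambda|$,

$$
\sum_{n\ge0}m_n\lambda^n=\frac{f_{ij}}{1-\lambda t_1}+\frac{f_{jk}}{1-\lambda t_2}-\frac{f_{ik}}{1-\lambda t_3}=\frac{m_2\lambda^2}{\prod_{a=1}^3(1-\lambda t_a)} .
$$

The last equality holds because the numerator has degree at most two in $\lambda$ and $m_0=m_1=0$. Under the hypothesis of (c), $m_2$ is a positive constant. The complete homogeneous symmetric polynomial of degree $n$ in $(t_1,t_2,t_3)$ therefore equals $m_{n+2}/m_2$, which is a polynomial in $y$ of degree at most $n$. Every homogeneous symmetric polynomial of degree $n$ is a linear combination of products of these whose degrees sum to $n$. This proves (c). □
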